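# GLOBAL CONVERGENCE OF VARIATIONALLY-DERIVED LIMITED-MEMORY METHODS ON SMOOTH CONVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Variable metric (VM) line search methods minimize a function $f:\mathcal R^N\to\mathcal R$ by iterations $x_{k+1}=x_k+t_kd_k$, $k\ge1$, where $t_k>0$ and

$$d_k=-H_kg_k,\qquad f_{k+1}-f_k\le\varepsilon_1t_kg_k^Td_k,\qquad g_{k+1}^Td_k\ge\varepsilon_2g_k^Td_k. \tag{1}$$

Here $f_k=f(x_k)$, $g_k=\nabla f(x_k)$, $0<\varepsilon_1<1/2$, $\varepsilon_1<\varepsilon_2<1$, and $H_k$ is symmetric positive definite. We suppose that no $g_k$ vanishes. Within one iteration the index $k$ is dropped and $k+1$ is written as $+$. We put

$$s=x_+-x,\quad y=g_+-g,\quad b=s^Ty,\quad a=y^THy,\quad \hat a=y^Ty,\quad B=H^{-1}.$$

Vlček and Lukšan [12], [13], [14] introduced the limited-memory methods SSBC, DSBC, VAR1 and VAR2, in which $H=\zeta I+UU^T$ and $U$ has $m$ columns. These methods have a shift parameter $\mu\in(0,1)$ and a parameter $\varrho>0$. Theorem 3.2 of [13] states that $\liminf|g_k|=0$ if the parameters stay in compact subsets of these ranges and three further conditions hold:

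- $f$ is uniformly convex and has a bounded Hessian.
- Each $\mu$ satisfies $\mu^2\le\zeta\hat a/a$ or equals an unspecified, sufficiently small constant.
- A coefficient of VAR1 is truncated. When active, the truncation violates the shifted quasi-Newton condition.

Our main result, Theorem 3.1, shows that VAR1 needs neither uniform convexity, nor the restriction on $\mu$, nor the truncation. For arbitrary parameter sequences in such compact subsets, the untruncated method gives $\liminf|g_k|=0$ on every convex function that is bounded below and has a Lipschitz gradient.

The theorem also gives rates. Accuracy $\varepsilon$ in $f$ takes $O(\varepsilon^{-1}\ln\varepsilon^{-1})$ iterations if the initial level set is bounded. It takes $O(\kappa\ln(2\kappa)\ln\varepsilon^{-1})$ iterations if $f$ is uniformly convex with condition number $\kappa$. For the choice $\varrho=\zeta/(\zeta+\zeta_+)$, used in the experiments of [13], these bounds improve to $O(\varepsilon^{-1})$ and $O(\kappa\ln\varepsilon^{-1})$. Apart from an additive term determined by the starting matrix, none of the bounds depends on $N$ or $m$.

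Theorem 3.2 and its corollary cover all four methods, with or without truncation. Under uniform convexity, "sufficiently small" can be replaced by "smaller than $1/2$", and the convergence is R-linear. With an explicit variable lower bound on $\mu$ in place of the constant one, all four methods converge on the convex functions above and satisfy the two improved bounds.

For the full-memory BFGS method, convergence on convex functions is due to Powell [10]. Explicit rates are given in [5], [11] with uniform convexity and in [3] without it. For the limited-memory BFGS method, Liu and Nocedal [7] prove R-linear convergence under uniform convexity. The analyses in [6], [8], [15] drop that assumption but add safeguards or regularization. The constants in [6] are independent of $N$ but depend on $m$.

Determinant arguments for VM methods go back to [10] and [1]. Their use for shifted methods, together with the condition $\mu^2\le\zeta\hat a/a$, is due to Vlček and Lukšan, see [14]. We work with $\det(I+UU^T/c)$ for an auxiliary number $c$. Regularized determinants of this form are familiar from online learning [4]. The new ingredient for VAR1 is that a short step reduces this determinant, relative to $\zeta$, in proportion to $t\zeta$, whatever the value of $\mu$.

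## 2. Shifted variable metric methods

A shifted method uses $H=\zeta I+A$, where $\zeta>0$ and $A$ is positive semidefinite. The new shift and the shifted step are

$$\zeta_+=\mu b/\hat a,\qquad \tilde s=s-\zeta_+y,\qquad \tilde b=\tilde s^Ty=(1-\mu)b, \tag{2}$$

and the shifted quasi-Newton condition is $A_+y=\varrho\tilde s$. We write

$$\beta=\frac1{1-\varepsilon_2},\qquad \alpha_k=t_k\zeta_k,\qquad S_K=\sum_{k=1}^K\alpha_k.$$

The last inequality in (1) gives $t\,g^THg\le\beta b$, so $b>0$. Since $g^THg=\zeta|g|^2+g^TAg$, we obtain from (1)

$$\alpha|g|^2\le\beta b,\qquad t\,g^TAg\le\beta b,\qquad s^TBs\le\beta tb,\qquad f-f_+\ge\varepsilon_1\alpha|g|^2. \tag{3}$$

### 2.1. A determinant estimate

For a number $c>0$, define

$$|x|_c^2=x^T(cI+A)^{-1}x,\qquad R=\frac{\det(cI+A_+)}{\det(cI+A)},\qquad \tau=\frac{\beta\alpha}{c}.$$

**Lemma 2.1.** *Let $A$ and $A_+$ be positive semidefinite. Suppose that $w^Ty>0$ and*

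$$y^TA_+y\le\varrho\tilde b,\qquad x^TA_+x\le x^TAx\quad\text{whenever } x^Tw=0. \tag{4}$$

*Then $R\le(\varrho\tilde b+c\hat a)\,|w|_c^2/(w^Ty)^2$.*

**Proof.** We may assume $|w|=1$. Put $M=cI+A$ and $M_+=cI+A_+$, and let the columns of $Z$ be an orthonormal basis of $w^\perp$. Cramer's rule gives $\det(Z^TMZ)=(w^TM^{-1}w)\det M$, and likewise for $M_+$. By (4), $\det(Z^TM_+Z)\le\det(Z^TMZ)$. Hence $R\le|w|_c^2/(w^TM_+^{-1}w)$. The Schwarz inequality gives

$$(w^Ty)^2\le(w^TM_+^{-1}w)(y^TM_+y)\le(w^TM_+^{-1}w)(\varrho\tilde b+c\hat a),$$

which completes the proof. $\square$

### 2.2. A criterion for global convergence

**Assumption 2.1.** *The function $f$ is convex and bounded below, and its gradient is Lipschitz continuous with constant $L$.*

This implies $\hat a\le Lb$, see [9, Theorem 2.1.5]. Let $F_k=f_k-\inf f$, and let $\Delta\le\infty$ be the diameter of the level set $\{x:f(x)\le f_1\}$.

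We call $f$ uniformly convex with modulus $\underline G>0$ if $f(x)-\underline G|x|^2/2$ is convex. In that case $|g|^2\ge2\underline GF$ and $b/\hat a\le|s|^2/b\le1/\underline G$, and we put $\kappa=L/\underline G$.

**Lemma 2.2.** *Let Assumption 2.1 and (1) hold. If $S_K\to\infty$, then $\liminf|g_k|=0$. Moreover,*

$$\min_{k\le K}|g_k|^2\le\frac{F_1}{\varepsilon_1S_K},\qquad F_{K+1}\le\frac{\Delta^2}{\varepsilon_1S_K},\qquad F_{K+1}\le F_1\exp(-2\varepsilon_1\underline GS_K), \tag{5}$$

*where the second bound is for $\Delta<\infty$ and the third is for uniformly convex $f$.*

**Proof.** By (3), $\varepsilon_1\sum\alpha_k|g_k|^2\le F_1$. This gives the first assertion and the first bound. If $\Delta<\infty$, a minimizer exists and convexity gives $F\le\Delta|g|$. Thus

$$1/F_+-1/F\ge(F-F_+)/F^2\ge\varepsilon_1\alpha/\Delta^2,$$

and summation gives the second bound. The third follows from $F_+\le(1-2\varepsilon_1\underline G\alpha)F$. $\square$

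## 3. Limited-memory methods

From now on $A=UU^T$, where $U$ is an $N\times m$ matrix. The matrix $U_1$ is arbitrary; in practice it is produced by starting iterations. We first recall the methods of [13] and verify (4) for each of them. Put

$$u=\sqrt{\varrho/\tilde b}\;\tilde s,\qquad P=I-\tilde sy^T/\tilde b.$$

The shifted BFGS update is $PAP^T+uu^T$. We have $P^Ty=0$, $(u^Ty)^2=\varrho\tilde b$, and $P^Tx=x$ for $x\perp\tilde s$. Therefore (4) holds with $w=\tilde s$ for every update satisfying

$$0\preceq A_+\preceq PAP^T+uu^T, \tag{6}$$

where $\preceq$ is the semidefinite order.

### 3.1. Methods based on the shifted Broyden class

Let $\bar a=y^TAy$, $\bar b=y^TABs$ and $\bar\delta=\bar a\,s^TBABs-\bar b^2$. For $\bar\delta>0$, put

$$\omega=\frac{(\bar a/\tilde b)\tilde s-Ay}{\sqrt{\bar a}},\qquad p=\frac{\bar aABs-\bar bAy}{\sqrt{\bar a\bar\delta}}.$$

The shifted Broyden class consists of the matrices

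$$A^{(\eta)}=A+uu^T-Ayy^TA/\bar a+\eta\omega\omega^T,$$

and $A^{(1)}=PAP^T+uu^T$. Both methods below produce $A_+=U_+U_+^T=A^{(0)}+qq^T-pp^T$ for some $q\perp y$. In an iteration with $\bar\delta=0$ we admit any update satisfying (6).

**SSBC.** Here $q=\omega$, so (6) is immediate.

**DSBC.** Here $q$ is chosen so that $A_+Bs=A^{(\eta)}Bs$, where we take $\eta\in[0,1]$. With $W=pp^T+\eta\omega\omega^T$, this means $qq^TBs=WBs$. Since $p^TBs\ne0$, we have $(q^TBs)^2=s^TBWBs>0$. For every $x$ it follows that

$$(q^Tx)^2=(x^TWBs)^2/(s^TBWBs)\le x^TWx.$$

Thus $A_+\preceq A^{(\eta)}\preceq A^{(1)}$, and (6) holds.

### 3.2. Variationally-derived methods

Let $e\in\mathcal R^m$ be a unit vector parallel to $U^Tg$, or any unit vector if $U^Tg=0$. Choose its sign so that $v=Ue$ satisfies $v^Ty\ge0$. As $Bs=-tg$, the two variational updates of [13] take the following form.

**VAR1.** With $\lambda=1$, the update is

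$$U_+=U-\frac{w\,(U^Ty-z)^T}{w^Ty},\qquad w=u+\lambda v,\qquad z=-\lambda\sqrt{\varrho\tilde b}\;e. \tag{7}$$

In the notation of [13], $z=\vartheta U^TBs$, and our sign is the recommended one, $\vartheta\bar b\le0$. The bound $|\vartheta|\le\tilde C$ imposed in Theorem 3.2 of [13] leads to values $\lambda\in[0,1]$. We call (7) with arbitrary $\lambda_k\in[0,1]$ *truncated VAR1*.

For any such $\lambda$ we have $w^Ty>0$, $U_+^Ty=z$, and $U_+^Tx=U^Tx$ for $x\perp w$. Hence (4) holds. For $\lambda=1$ we also have $U_+z=\varrho\tilde s$, so that $A_+y=\varrho\tilde s$.

**VAR2.** The update is $U_+=PU(I-ee^T)\pm ue^T$. Thus $A_+=P(A-vv^T)P^T+uu^T$, and (6) holds.

**Lemma 3.1.** *For every $c>0$ we have $|v|_c\le1$. If $4\beta\alpha\hat a\le b$, then $(v^Ty)^2\ge b/(4\beta t)$.*

**Proof.** The first claim follows from $vv^T\preceq A\preceq cI+A$. For the second, write $b=-t\,y^TAg-\alpha y^Tg$. By (3),

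$$(\alpha y^Tg)^2\le\alpha^2|g|^2\hat a\le\alpha\beta b\hat a\le b^2/4.$$

Hence $t|y^TAg|\ge b/2$, and in particular $U^Tg\ne0$. Using (3) again,

$$(v^Ty)^2=\frac{(y^TAg)^2}{g^TAg}\ge\frac{b^2}{4t^2}\cdot\frac{t}{\beta b}=\frac b{4\beta t}.\qquad\square$$

### 3.3. Global convergence of VAR1

**Assumption 3.1.** *There are constants $0<\underline\mu\le\overline\mu<1$ and $\Gamma\ge1$ such that, for all $k\ge1$,*

$$\underline\mu\le\mu_k\le\overline\mu,\qquad \Gamma^{-1}\min(1,\zeta_k/\zeta_{k+1})\le\varrho_k\le\Gamma.$$

This is weaker than Assumption 2.2 of [13], because $\varrho_k$ need not be bounded away from zero.

**Theorem 3.1.** *Consider VAR1 without truncation, started from any $\zeta_1>0$ and any $U_1$. Let (1) and Assumptions 2.1 and 3.1 hold. Put*

$$c=\min(\zeta_1,\underline\mu/L),\qquad C=\frac{40\,\Gamma^2}{(1-\overline\mu)^2},\qquad k_0=\ln\det(I+A_1/c).$$

*(a) We have $\liminf_{k\to\infty}|g_k|=0$.*

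*(b) Let $\Delta<\infty$, $\varepsilon>0$ and $Q=\max\big(1,\beta\Delta^2/(\varepsilon_1c\,\varepsilon)\big)$. Then $F_{K+1}\le\varepsilon$ whenever*

$$K\ge k_0+Q\,(5C+8\ln Q).$$

*(c) Let $f$ be uniformly convex and put $\hat\kappa=1/(c\underline G)$. Then*

$$F_{K+1}\le F_1\exp\left(-\frac{2\varepsilon_1(K-k_0)}{\beta\hat\kappa\,(C+4\ln\hat\kappa)}\right).$$

*(d) If $\varrho_k\zeta_{k+1}\le\Gamma\zeta_k$ for all $k$, then the sum in (5) satisfies*

$$S_K\ge\frac{c\,(K-k_0)}{\beta C}.$$

If $\zeta_1$ comes from a starting iteration with $\mu\ge\underline\mu$, then $c=\underline\mu/L$ and $\hat\kappa=\kappa/\underline\mu$. The choice $\varrho=\zeta/(\zeta+\zeta_+)$ meets all the conditions on $\varrho$, including that of (d), with $\Gamma=2$.

**Proof.** By (2) and $\hat a\le Lb$, the numbers $h_k=\zeta_k/c$ satisfy $h_k\ge1$. Note that $\tau=\beta th$. Put $D_k=\det(I+A_k/c)\ge1$, so that $R=D_+/D$. Call an iteration *short* if $4\tau\le h_+$, and *long* otherwise.

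*Estimates for one iteration.* Since $cI+A\succeq H/h$, relation (3) gives $|s|_c^2\le h\,s^TBs\le\tau b$. Further, $\zeta_+^2|y|_c^2\le\zeta_+^2\hat a/c\le h_+b$. Hence $|u|_c^2\le2\varrho(\tau+h_+)/(1-\mu)$, and by Lemma 3.1,

$$|w|_c^2\le2+2|u|_c^2\le\frac{2+4\varrho(\tau+h_+)}{1-\mu}.$$

We also have $c\hat a\le\zeta_+\hat a=\mu b$, so $\varrho\tilde b+c\hat a\le\Gamma b$. Lemma 2.1 now gives

$$R\le\frac{\Gamma\,[\,2+4\varrho(\tau+h_+)\,]}{1-\overline\mu}\cdot\frac b{(u^Ty+v^Ty)^2}. \tag{8}$$

In a short iteration, $4\beta\alpha\le\zeta_+\le b/\hat a$. Lemma 3.1 then gives $(v^Ty)^2\ge bh/(4\tau)$. The bracket in (8) is at most $5(1+\varrho h_+)$. Therefore

$$R\le\frac{20\Gamma\tau(1+\varrho h_+)}{(1-\overline\mu)h}=\frac{C\tau}{h}\cdot\frac{(1-\overline\mu)(1+\varrho h_+)}{2\Gamma}. \tag{9}$$

In a long iteration we use $(u^Ty)^2=\varrho(1-\mu)b$ instead. The bracket in (8) is at most $2+20\varrho\tau$, and $1/\varrho\le\Gamma\max(1,h_+/h)\le\Gamma h_+<4\Gamma\tau$. Therefore

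$$R\le\frac{\Gamma(2/\varrho+20\tau)}{(1-\overline\mu)^2}\le C\tau. \tag{10}$$

Below we write $T=\sum_{k\le K}\tau_k=\beta S_K/c$ and use $\ln\xi\le\xi-1$.

*Proof of (d).* The extra condition gives $1+\varrho h_+\le2\Gamma h$. By (9) and (10), $R\le C\tau$ in every iteration. Hence $0\le\ln D_{K+1}\le k_0+CT-K$, which is (d).

*A product inequality.* We return to the general case. Put $\Phi_k=D_k/h_k$. Let $E_k=1$ if iteration $k$ is short and $E_k=h_k$ if it is long. We claim that

$$\max(1,\Phi_+)\le C\tau E\,\Phi. \tag{11}$$

In a long iteration, (10) gives $C\tau E\Phi=C\tau D\ge D_+\ge\max(1,\Phi_+)$.

In a short iteration, (9) and $1+\varrho h_+\le2\Gamma h_+$ give $\Phi_+\le C\tau\Phi$. Moreover, $D_+$ is at least the largest eigenvalue of $I+A_+/c$. As $y^TA_+y=\varrho\tilde b$, we get

$$D_+\ge1+\frac{\varrho\tilde b}{c\hat a}=1+\frac{1-\mu}{\mu}\varrho h_+\ge(1-\overline\mu)(1+\varrho h_+).$$

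Inserting this into (9) yields $D_+/D\le C\tau D_+/h$, that is, $1\le C\tau\Phi$. This proves (11).

Let $J$ be the set of long iterations among $2,\dots,K$. A long iteration has $\tau>1/4$, so $|J|\le4T$. Chaining (11) and using $E_1\Phi_1\le D_1$, we obtain

$$1\le D_1\prod_{k=1}^K(C\tau_k)\prod_{k\in J}h_k. \tag{12}$$

*Proof of (a).* Suppose that $S_K$ is bounded. Then $\tau_k\to0$ and only finitely many iterations are long. The right-hand side of (12) therefore tends to zero, a contradiction. Thus $S_K\to\infty$, and Lemma 2.2 applies.

*Proof of (b).* Suppose that $F_{K+1}>\varepsilon$. The second bound in (5) gives $T<Q$. For $k\le K$ we have $|g_k|\ge\varepsilon/\Delta$ and $|s_k|\le\Delta$. By (3),

$$\zeta_+\le\frac b{\hat a}\le\frac{|s|^2}b\le\frac{\beta\Delta^2}{\alpha|g|^2},\qquad\text{so}\qquad \tau h_+\le\left(\frac{\beta\Delta^2}{c\,\varepsilon}\right)^2\le Q^2.$$

In (12), pair each factor $h_k$, $k\in J$, with the factor $C\tau_{k-1}$. The product of each pair is at most $CQ^2$, and $K-|J|$ factors $C\tau_k$ remain unpaired. Taking logarithms,

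$$0\le k_0+CT-(K-|J|)+|J|\ln(CQ^2)\le k_0-K+T(5C+8\ln Q),$$

where we used $1+\ln C\le C$ and $|J|\le4T$. Hence $K<k_0+Q(5C+8\ln Q)$, which proves (b).

*Proof of (c).* For $k\ge2$ we have $\zeta_k\le1/\underline G$, so $1\le h_k\le\hat\kappa$. Then (12) gives $0\le k_0+CT-K+4T\ln\hat\kappa$. It remains to substitute the resulting lower bound on $S_K=cT/\beta$ into the third bound in (5). $\square$

### 3.4. Global convergence of all four methods

For the other methods we keep a condition on $\mu$, but the number $c$ may now decrease during the computation.

**Assumption 3.2.** *Each update either satisfies (6) or has the form (7) with $\lambda\in[0,1]$. There are constants $\overline\mu<1$ and $\Gamma\ge1$ such that $0<\mu_k\le\overline\mu$ and $\Gamma^{-1}\le\varrho_k\le\Gamma$ for all $k$.*

This admits SSBC, DSBC, VAR1, truncated VAR1 and VAR2, in any order. It also admits the shifted BFGS starting iterations, so one may take $A_1=0$.

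**Theorem 3.2.** *Let (1) and Assumption 3.2 hold. Let $\Lambda\ge1$ and $\theta\in(0,1)$, let $c_1\ge c_2\ge\dots$ be positive, and put $r_k=c_k\hat a_k/b_k$. Suppose that in every iteration $c\le\Lambda\zeta$, $r\le\Lambda$, and*

$$\mu^2\le\frac{\zeta\hat a}a\qquad\text{or}\qquad\left(\frac\mu{1-\mu}\right)^2\left(1+\frac\varrho r\right)\le\theta^2. \tag{13}$$

*Then, with $C_1=4\sqrt{\Lambda\Gamma(\Lambda+\Gamma)}/(1-\overline\mu)$,*

$$S_K\ge\frac{1-\theta}{\beta C_1^2}\left[(1-\theta)\sum_{k=1}^Kc_k-\operatorname{Tr}A_1\right]. \tag{14}$$

**Proof.** In iteration $k$ we use the notation of Section 2.1 with $c=c_k$. We have

$$cI+A\succeq\min(1,c/\zeta)H\succeq\frac{c}{\Lambda\zeta}H,$$

so (3) gives $|s|_c^2\le\Lambda\tau b$. Also $\zeta_+^2|y|_c^2\le\zeta_+^2\hat a/c=\mu^2b/r$. Thus

$$\frac{\sqrt b\,|\tilde s|_c}{\tilde b}\le\frac{\mu/\sqrt r+\sqrt{\Lambda\tau}}{1-\mu}.$$

For an update satisfying (6) we take $w=\tilde s$. For (7), the bounds $|v|_c\le1$ and $\lambda\le1$ give

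$$\frac{|w|_c}{w^Ty}\le\frac{|u|_c}{u^Ty}+\frac\lambda{u^Ty+\lambda v^Ty}\le\frac{|\tilde s|_c}{\tilde b}+\frac1{u^Ty+v^Ty}.$$

If $4\beta\alpha\hat a\le b$, Lemma 3.1 gives $b/(v^Ty)^2\le4\beta t\le4\Lambda\tau$. Otherwise $1<4\tau r\le4\Lambda\tau$, and then

$$\frac b{(u^Ty)^2}=\frac1{\varrho(1-\mu)}\le\frac{4\Lambda\Gamma\tau}{1-\mu}.$$

In either case $\sqrt b/(u^Ty+v^Ty)\le2\sqrt{\Lambda\Gamma\tau}/(1-\mu)$. Since $\varrho\tilde b+c\hat a\le(\varrho+r)b$, Lemma 2.1 shows for both kinds of update that

$$\sqrt R\le\frac{\sqrt{\varrho+r}}{1-\mu}\left(\frac\mu{\sqrt r}+3\sqrt{\Lambda\Gamma\tau}\right).$$

Under the second alternative in (13), the term $\mu/\sqrt r$ contributes at most $\theta$ to the right-hand side. Under the first, the inequality $b^2\le a\,s^TBs\le a\beta tb$ gives $\mu^2/r\le\zeta b/(ca)\le\tau$. So $\sqrt R\le\theta+C_1\sqrt\tau$ in both cases. By convexity of the square, $R\le\theta+C_1^2\tau/(1-\theta)$, and hence

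$$c\ln R\le c(R-1)\le-(1-\theta)c+\frac{\beta C_1^2\alpha}{1-\theta}. \tag{15}$$

Let $\Psi(c,A)=c\ln\det(I+A/c)$. For $\xi\ge0$, the function $c\mapsto c\ln(1+\xi/c)$ is nondecreasing and has values in $[0,\xi]$. Thus $\Psi$ is nondecreasing in $c$, and $0\le\Psi(c,A)\le\operatorname{Tr}A$. It follows that

$$\Psi(c_{k+1},A_{k+1})\le\Psi(c_k,A_{k+1})=\Psi(c_k,A_k)+c_k\ln R_k.$$

Summation gives $0\le\operatorname{Tr}A_1+\sum_{k\le K}c_k\ln R_k$, and (15) yields (14). $\square$

**Corollary 3.1.** *Let (1) and Assumptions 2.1 and 3.2 hold.*

*(a) Let $f$ be uniformly convex, let $\mu_k\ge\underline\mu>0$, and fix $\mu_0\in(0,1/2)$. If every iteration satisfies $\mu^2\le\zeta\hat a/a$ or $\mu\le\mu_0$, then $x_k$ converges R-linearly to the minimizer.*

*(b) Fix $0<\mu_0<1/(1+\sqrt{1+\Gamma})$. Put $c_0=\zeta_1/\mu_0$, $c_k=\min(c_{k-1},b_k/\hat a_k)$ and $r_k=c_k\hat a_k/b_k$. Suppose that every iteration satisfies*

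$$\mu\ge\mu_0r,\qquad\mu^2\le\max(\zeta\hat a/a,\ \mu_0^2r). \tag{16}$$

*Then $\liminf|g_k|=0$, and the sum in (5) satisfies*

$$S_K\ge C_2K\min(\zeta_1,1/L)-C_3\operatorname{Tr}A_1,$$

*where $C_2,C_3>0$ depend only on $\mu_0$, $\overline\mu$, $\Gamma$ and $\varepsilon_2$.*

**Proof.** Put $\nu_0=\mu_0/(1-\mu_0)<1$.

(a) Choose $\theta\in(\nu_0,1)$, and a constant $c_k=c$ so large that $\nu_0^2(1+\Gamma/(c\underline G))\le\theta^2$. We have $c\underline G\le r\le cL$ and $\zeta_k\ge\min(\zeta_1,\underline\mu/L)$. Theorem 3.2 therefore applies with $\Lambda=\max(1,cL/\underline\mu,c/\zeta_1)$. By (14) and (5), $F_k\to0$ R-linearly. Finally, $\underline G|x_k-x^\star|^2\le2F_k$ for the minimizer $x^\star$.

(b) We have $r_k\le1$ and $\zeta_k\ge\mu_0c_{k-1}\ge\mu_0c_k$, so we may take $\Lambda=1/\mu_0$. If $\mu^2\le\mu_0^2r$, then $\mu\le\mu_0$, and the second alternative in (13) holds with $\theta=\nu_0\sqrt{1+\Gamma}<1$. Since $c_k\ge\min(\zeta_1,1/L)$, the assertions follow from (14) and Lemma 2.2. $\square$

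Part (a) with $\mu_0=\underline\mu$ contains Theorem 3.2 of [13]. Part (b) requires one additional stored number and no knowledge of $L$. For example, let

$$\mu^{*}=\sqrt{\zeta\hat a/a}\Big/\Big(1+\sqrt{1-b^2/(\hat a|s|^2)}\Big)$$

be the value recommended in [13]. If $\mu_0\le\overline\mu$, then $\mu=\max(\mu_0r,\min(\overline\mu,\mu^*))$ satisfies (16). For $\varrho=1$ one can take $\mu_0=0.4$.

### 3.5. Worst-case behaviour

The order $\kappa\ln\varepsilon^{-1}$, given by Theorem 3.1(d) and Corollary 3.1(b), cannot be improved in a bound that holds for all $m$.

**Theorem 3.3.** *Let $f(x)=x^TGx/2$ with $G=\operatorname{diag}(1,\kappa)$, $\kappa>1$. Consider VAR1 or VAR2 with $m=1$, $U_1=0$, $\varrho=1$ and a constant $\mu$ such that*

$$0<\mu\le\min\big(0.4,\ (1-2\varepsilon_1)/(2-2\varepsilon_1)\big).$$

*There are $x_1$, $\zeta_1\ge\mu/\kappa$ and stepsizes satisfying (1) such that the parameter conditions of Theorem 3.1(d) and Corollary 3.1(b) hold with $\Gamma=1$ and $\mu_0=\mu$, and*

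$$F_{K+1}=\left(\frac{\kappa-1}{\kappa+1}\right)^{2K}F_1,\qquad K\ge1.$$

**Proof.** For $g\ne0$ put $n_j=g^TG^jg$ and

$$\varphi(g)=\frac{n_0/n_1-\mu n_1/n_2}{1-\mu}.$$

On the two coordinate axes, $\varphi$ equals $1$ and $1/\kappa$. By continuity we can choose $x_1$ with $\varphi(g_1)=2/(1+\kappa)$. Let $\zeta_1=\mu n_1/n_2$, evaluated at $g_1$.

Suppose that $Ag=0$ and $\varphi(g)=2/(1+\kappa)$, as is true for $k=1$. Then $d=-\zeta g$, and we choose $t$ so that $\alpha=\varphi(g)$. Since $n_1^2\le n_0n_2$,

$$\frac{n_0}{n_1}\le\alpha\le\frac{n_0}{(1-\mu)n_1}\le2(1-\varepsilon_1)\frac{n_0}{n_1}.$$

The lower bound implies the last inequality in (1), and the upper bound implies the decrease condition. Further,

$$g_+=\frac{\kappa-1}{\kappa+1}\operatorname{diag}(1,-1)\,g,\qquad \tilde s^Tg_+=-\alpha\left[n_0-\mu\frac{n_1^2}{n_2}-\alpha(1-\mu)n_1\right]=0.$$

As $m=1$ and $A_+y=\tilde s$, the single column of $U_+$ is parallel to $\tilde s$. Hence $A_+g_+=0$. The ratios $n_i/n_j$ are unchanged, so the induction continues and gives the formula for $F_{K+1}$. Finally, $b/\hat a=n_1/n_2$ is constant. Thus $\zeta_k=\zeta_1$ and $r_k=1$ for all $k$, which gives the parameter conditions. $\square$

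Convexity cannot simply be omitted from Theorem 3.1(a). Diao [2, Theorem 1] considers methods that start with $d_1=-g_1$ and, after each exact step, produce a descent direction with $d_+^Ty=0$. For any $\varepsilon_1,\varepsilon_2$, that theorem gives a function in $C^\infty(\mathcal R^2)$, bounded below and with Lipschitz gradient, and a starting point with the following property. If each step goes to the first local minimizer on the search ray, then (1) holds and $|g_k|=1$ for all $k$. VAR1 with $\varrho=1$ and $H_1=I$ is such a method, because $H_+y=s$.

Two questions are not settled here. We do not know whether the factors $\ln Q$ and $\ln\hat\kappa$ in Theorem 3.1(b), (c) are necessary for constant $\varrho$. Our theorems also do not cover the choice $\mu=\mu^*$ with no safeguards at all.
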